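# An Elementary Proof of the Gap Function Theorem for Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel, Correa and Marechal (J. Optim. Theory Appl. 151:474–488, 2011) associated a gap function with every set-valued quasivariational inequality in $\mathbb{R}^n$ whose constraint sets are convex and whose operator is the diagonal subdifferential of a finite bifunction, convex in its second variable and zero on the diagonal. Their proof relies on the optimality conditions of nonsmooth convex programming. We give a short proof that relies only on the definition of convexity and the existence of suprema in $\mathbb{R}$. The required element of the operator is built one coordinate at a time. Strict convexity and the interiority assumption of the original statement are not needed.

**Keywords** Gap function · Quasivariational inequality · Set-valued map · Subdifferential · Elementary proof

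## 1 Introduction

A *gap function* turns an equilibrium problem into a minimization problem: it is nonnegative on the feasible set, and its feasible zeros are exactly the solutions. For quasivariational inequalities, Fukushima [1] introduced an axiomatic class of such functions in the single-valued case. Aussel, Correa and Marechal [2] extended the construction to set-valued operators. Their central result, [2, Theorem 2.2], concerns convex constraint sets and an operator of the form $T(x)=\partial_2\varphi(x,x)$, where $\varphi(x,\cdot)$ is finite and convex on $\mathbb{R}^n$ and vanishes at $x$.

The difficulty of that theorem lies in one implication. From the vanishing of the gap at $x$, one must produce a single element of $T(x)$ that satisfies the variational inequality against all feasible points. In [2], this is obtained by quoting the optimality condition for a nonsmooth convex function on a convex set (see [3, Theorem 27.4]). The usual proofs of that condition have two stages. They first build an auxiliary object, namely a pair of convex sets, a value function or a sublinear functional. They then apply to it a separation theorem, the existence of subgradients or the Hahn–Banach theorem (see [4–7]).

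Our aim is to replace both stages by one short induction. The inductive step is Helly's classical one-dimensional extension argument [8], in the form used for convex majorants (see [9, Theorem III.5]). A different coordinatewise construction of subgradients, by repeated directional derivatives, is due to Borwein [10] (see also [5, Theorem 3.1.8]). We claim no novelty for Helly's step, nor for the statement of our Lemma 2.1, which is a case of the sandwich theorem. The simplification consists in letting the feasible point vary inside Helly's step. The constraint then costs nothing, and neither an auxiliary object nor a quoted theorem is needed.

Section 2 contains the complete proof. In Sect. 3 we compare it with the classical arguments, and in Sect. 4 we apply the theorem to the regularized gap function.

## 2 The Gap Function Theorem for QVI

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm of $\mathbb{R}^n$, $e_1,\dots,e_n$ for its canonical basis, and $u_k$ for the $k$th coordinate of a vector $u$. Given $T,S:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$, we set
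$$\operatorname{dom}S:=\{x:S(x)\neq\emptyset\},\qquad FP(S):=\{x:x\in S(x)\}.$$
A point $x$ solves the quasivariational inequality $QVI(T,S)$ iff $x\in FP(S)$ and there is $x^*\in T(x)$ with
$$\langle x^*,y-x\rangle\ge 0,\qquad\forall y\in S(x).$$

We consider a function $\varphi:\operatorname{dom}S\times\mathbb{R}^n\to\mathbb{R}$ such that, for every $x\in\operatorname{dom}S$,

(A1) $\varphi(x,\cdot)$ is convex on $\mathbb{R}^n$ and $\varphi(x,x)=0$;

(A2) $T(x)=\partial_2\varphi(x,x)$, that is,
$$T(x)=\big\{x^*\in\mathbb{R}^n:\langle x^*,z-x\rangle\le\varphi(x,z)\ \ \forall z\in\mathbb{R}^n\big\}.$$

These conditions hold in the setting of [2, Theorem 2.2], where $\partial_2$ is defined for bifunctions that are convex in the second variable. That theorem also assumes that $\varphi(x,\cdot)$ is strictly convex on $\operatorname{dom}S$ and that $\operatorname{dom}S\subset\operatorname{int}(\operatorname{dom}T)$. We use neither assumption.

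All the work is done in the following lemma.

**Lemma 2.1** *Let $C\subset\mathbb{R}^n$ be nonempty and convex, and let $h:\mathbb{R}^n\to\mathbb{R}$ be convex and nonnegative on $C$. Then there is $p\in\mathbb{R}^n$ such that*
$$\langle p,u\rangle\le h(y+u),\qquad\forall y\in C,\ \forall u\in\mathbb{R}^n.\tag{1}$$

*Proof* Let $V_k:=\operatorname{span}\{e_1,\dots,e_k\}$. We show by induction on $k$ that some $p$ satisfies the inequality in (1) on $C\times V_k$. For $V_0=\{0\}$, take $p=0$.

Suppose that $p$ works for $k-1$. Then the function $F(y,u):=h(y+u)-\langle p,u\rangle$ is convex on $C\times V_k$, and is nonnegative there whenever $u_k=0$. Take $(y,u)$ and $(y',u')$ in $C\times V_k$ with $u_k>0>u'_k$. In their convex combination with weights proportional to $-u'_k$ and $u_k$, the second component has $k$th coordinate zero. By convexity, $-u'_kF(y,u)+u_kF(y',u')\ge0$, that is,
$$\frac{F(y',u')}{u'_k}\le\frac{F(y,u)}{u_k}.$$
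Pairs of both kinds exist, since $\pm e_k\in V_k$. Hence the supremum $\lambda$ of the left-hand quotients is a real number that lies between the two families of quotients. It follows that $F(y,u)\ge\lambda u_k$ on $C\times V_k$, whether $u_k$ is positive, negative or zero. Thus $p+\lambda e_k$ works for $k$. □

As in [2], define $f_\varphi:\operatorname{dom}S\to\mathbb{R}\cup\{+\infty\}$ by
$$f_\varphi(x):=-\inf_{y\in S(x)}\varphi(x,y).$$

**Theorem 2.1** *Let $T,S:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ with $S$ convex valued, and let $\varphi$ satisfy* (A1)–(A2). *Then $f_\varphi$ is a gap function for $QVI(T,S)$ on $FP(S)$: for every $x\in FP(S)$, one has $f_\varphi(x)\ge0$, with equality if and only if $x$ solves $QVI(T,S)$.*

*Proof* Let $x\in S(x)$. Since $\varphi(x,x)=0$, we have $f_\varphi(x)\ge0$, with equality exactly when $\varphi(x,\cdot)\ge0$ on $S(x)$.

If $x$ solves $QVI(T,S)$ with $x^*\in T(x)$, then (A2) gives $\varphi(x,y)\ge\langle x^*,y-x\rangle\ge0$ for all $y\in S(x)$, so $f_\varphi(x)=0$.

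Conversely, let $f_\varphi(x)=0$, and take $p$ from Lemma 2.1 with $C=S(x)$ and $h=\varphi(x,\cdot)$. Choosing $y=x$ in (1) shows that $p\in T(x)$. Choosing $u=x-y$ shows that $\langle p,x-y\rangle\le\varphi(x,x)=0$ for all $y\in S(x)$. Hence $x$ solves $QVI(T,S)$. □

This proves [2, Theorem 2.2] in full. In particular, the sets $S(x)$ need not be closed or bounded, and the infimum defining $f_\varphi$ need not be attained.

Condition (B1) of [2] mentions convexity only on $\operatorname{dom}S$. Convexity on the whole space enters there through the definition of $\partial_2$. The next example shows that it cannot simply be omitted, so (A1) is not a restriction caused by our method.

*Example 2.1* In $\mathbb{R}^2$, let $L:=\mathbb{R}\times\{0\}$ and $T\equiv\{-e_1\}$. Let $S(x):=L$ for $x\in L$, and $S(x):=\emptyset$ otherwise. For $x\in L$, put
$$\varphi(x,y):=\begin{cases}|y_1-x_1|+(y_1-x_1)^2,&\text{if } y\in L,\\ x_1-y_1,&\text{if } y\notin L.\end{cases}$$
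Then $\varphi(x,x)=0$, and $\varphi(x,\cdot)$ is strictly convex on $\operatorname{dom}S=L$. The vector $-e_1$ satisfies the inequalities in (A2). No other vector does, as one sees by testing $z=x\pm d$ with $d\notin L$. So (A2) holds. However, $f_\varphi$ vanishes on $FP(S)=L$, while the choice $y=x+e_1$ shows that $QVI(T,S)$ has no solution.

## 3 Comparison with the Classical Proofs

Fix $x\in FP(S)$ with $f_\varphi(x)=0$, and write $C=S(x)$ and $h=\varphi(x,\cdot)$. The optimality condition quoted in [2] is usually reached in one of three ways.

– *Separation* (see [3, 4]). One separates the epigraph of $h$ from $C\times\,]-\infty,0]$, shows that the hyperplane is not vertical, and normalizes it. This requires a separation theorem for convex sets that touch.

– *Perturbation* (see [5, Theorem 3.3.5] and [6, Remark 2.34]). One shows that $v(u):=\inf_{y\in C}h(y+u)$ is convex and finite, and takes a subgradient of $v$ at $0$. The existence of that subgradient needs its own proof, by separation or by induction on the dimension.

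– *Sublinear functionals* (see [7, Theorem 4]). One replaces $h$ by its directional derivative at $x$, builds a second sublinear functional that incorporates $C$, and applies the Hahn–Banach theorem.

The second route is the shortest that we know, and it is the closest to ours, since (1) says that $p$ is a subgradient of $v$ at $0$. For $C=\{x\}$, the proof of Lemma 2.1 is just Helly's proof that a convex function has a subgradient, which is the fact that this route has to quote. The same lines, with $y$ free, settle the general case. The function $v$, its convexity and its finiteness therefore drop out. No continuity, compactness or directional derivative is used either.

Some argument of Hahn–Banach strength has to remain, because the theorem, even under all the assumptions of [2], contains the extension theorem for norms on $\mathbb{R}^n$.

*Remark 3.1* Let $q$ be a norm on $\mathbb{R}^n$, let $M$ be a subspace, and suppose that $\langle a,\cdot\rangle\le q$ on $M$. Take $S\equiv M$,
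$$\varphi(x,y):=q(y-x)-\langle a,y-x\rangle+\|y-x\|^2,\qquad T(x):=\partial_2\varphi(x,x).$$
Each $\varphi(x,\cdot)$ is strictly convex and each $T(x)$ contains $-a$, so the assumptions of [2, Theorem 2.2] hold. Since $f_\varphi(0)=0$, the theorem yields $p\in T(0)$ with $\langle p,\cdot\rangle\ge0$ on $M$, hence $\langle p,\cdot\rangle=0$ on $M$. Moreover, $\langle a+p,u\rangle\le q(u)+t\|u\|^2$ for all $u$ and all $t>0$. Thus $\langle a+p,\cdot\rangle$ agrees with $\langle a,\cdot\rangle$ on $M$ and is dominated by $q$ on $\mathbb{R}^n$.

## 4 Application to the Regularized Gap Function

The error bounds and the application to generalized Nash games in [2] use the bifunction
$$\varphi_\beta(x,y):=\max_{x^*\in T(x)}\langle x^*,y-x\rangle+\beta\|y-x\|^2,\qquad\beta>0.$$
For completeness, we recover its gap property. The verification of (A2) is the standard nearest point argument (compare [2, Proposition 2.2]).

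**Corollary 4.1** *Let $S$ be convex valued, and let $T(x)$ be nonempty, convex and compact for every $x\in\operatorname{dom}S$. Then, for every $\beta>0$, $f_{\varphi_\beta}$ is a gap function for $QVI(T,S)$ on $FP(S)$.*

*Proof* Condition (A1) and the inclusion $T(x)\subset\partial_2\varphi_\beta(x,x)$ are immediate. Let $p\in\partial_2\varphi_\beta(x,x)$, let $w$ be the point of $T(x)$ nearest to $p$, and set $d:=p-w$. For $x^*\in T(x)$ and $t\in\,]0,1]$, we have $\|d\|^2\le\|d-t(x^*-w)\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle x^*,d\rangle\le\langle w,d\rangle$. The subgradient inequality for $p$ at $x+td$ now yields
$$\|d\|^2=\langle p,d\rangle-\langle w,d\rangle\le\beta t\|d\|^2,\qquad\forall t>0.$$
Hence $d=0$ and $p\in T(x)$. So (A2) holds and Theorem 2.1 applies. □

## 5 Conclusions

For convex constraint sets in $\mathbb{R}^n$ and a bifunction satisfying (A1)–(A2), the gap function theorem of [2] follows from the single inequality (1). One substitution in (1) gives membership in $T(x)$, and another gives the variational inequality. The inequality itself is proved by one convex combination and one supremum, repeated $n$ times. The whole proof is therefore about as long as the textbook proof of the finite-dimensional Hahn–Banach theorem, whose version for norms it contains as a special case.
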